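# Optimal Exponential Constants for the Interacting Particle Approximation of the Kushner-Stratonovitch Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the genetic particle filter on $[0,1]$ with $N$ particles, $M$ multinomial selection steps and a sensor bounded by $H$. Crişan, Del Moral and Lyons bounded its mean distance to the time discretized filter by $2\sqrt2\sqrt{M/N}\exp(12H^2)$, uniformly over models. We show that, with another absolute prefactor, $12$ can be replaced by $8/5$ and by no smaller number. More generally, when $H\to\infty$, $M/H^2\to\infty$ and $N/M=\exp((R+o(1))H^2)$, we compute the exact exponential order of the worst error. This error tends to zero for $R>9/4$ and stays away from zero for $R<9/4$. The extremal examples are scalar and depend on $H$, $M$ and $N$. For the distance to the continuous time filter, where a model dependent discretization term is allowed, the best constant in front of $\sqrt{M/N}$ is of order $e^{H^2/2}/H$ for $H\ge2$.

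**Keywords:** Non linear filtering, interacting particle systems, lower bounds, misspecified models, Gaussian inequalities.

**Code A.M.S:** 60G35, 93E11, 65C35, 60E15.

## 1 Introduction

### 1.1 Background and Motivations

This work determines how many particles the genetic approximation of the Kushner-Stratonovitch equation may need when only a bound on the sensor is known.

The mean error bound of Crişan, Del Moral and Lyons [6] is explicit and universal. It involves neither the dimension nor any property of the signal. It also compares two objects built from an approximate model, while the data come from the true one, so it is in effect a bound for a misspecified filter. The price is a factor $\exp(12\|h\|^2)$, and we ask how much of it is necessary.

We first recall what is known. Under mixing or drift conditions the error can be bounded uniformly in time, with constants that depend on the model [8, 16]. The loss caused by frequent multinomial selection is examined in [5, 18]. For a single Bayes update, weight collapse is proved in [2], and the required sample size is related to divergences between posterior and prior in [1, 3]. Averages over random observations are treated in [11]. In continuous time, [14] gives numerical and heuristic evidence of an exponential cost.

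The closest exact result is due to Yagli and Cuff [17], who found the soft covering exponent of a discrete memoryless channel. In our language it concerns the normalizing constant computed from independent particles, when the data follow the model. Its Gaussian counterpart would place the critical value of $\log N$ at the channel capacity $\|h\|^2/2$.

In the setting of [6] the critical value of $\log(N/M)$ turns out to be $\frac94\|h\|^2$, and we obtain the whole error exponent above it. The main new tool is a dimension free inequality for the Rényi divergence between posterior and prior when Gaussian data do not follow the model. Matching examples show that it is sharp in the exponent. We know of no earlier determination of these constants.

The paper is arranged as follows. Section 2 sets up the discrete time model and proves the Gaussian inequality. Section 3 gives the upper bounds for the particle system. Section 4 constructs the examples, and shows that they also constrain other selection and branching rules.

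### 1.2 Description of the Model and Statement of the Results

The signal in $\mathbb R^p$ and the observation in $\mathbb R^q$ satisfy

$$dX_t=a(X_t)\,dt+b(X_t)\,dB_t,\qquad dY_t=h(X_t)\,dt+dV_t,\qquad t\in[0,1].$$

The functions $a,b,h$ are bounded and Lipschitz, and $Y_0=0$. The standard Brownian motions $B,V$ and the variable $X_0$ are independent. The law $\nu$ of $X_0$ has a finite second moment. We write $\pi_t$ for the law of $X_t$ given $(Y_s)_{s\le t}$, $\|\cdot\|$ for the supremum norm, and $k(f)$ for the Lipschitz constant of $f$.

Put $\delta=1/M$, $t_n=n\delta$ and $\Delta Y_n=Y_{t_n}-Y_{t_{n-1}}$. For each $M$ we are given a Markov kernel $K=P^{(M)}$, for instance that of the Euler scheme, subject to the assumption of [6]:

**(H1)** A chain $X^{(M)}$ with kernel $P^{(M)}$ and $X^{(M)}_0=X_0$ can be coupled with $X$ so that $\max_nE|X_{t_n}-X^{(M)}_{t_n}|^2=O(1/M)$.

We call all these data a *model*. Define

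$$g_n(x)=\exp\Big(h(x)\cdot\Delta Y_n-\frac\delta2|h(x)|^2\Big),\qquad Q_n\psi=g_n\,K\psi,\qquad Q_{k,n}=Q_{k+1}\cdots Q_n,$$

with $Q_{n,n}=Id$. The time discretized filter is $\eta_n=\gamma_n/\gamma_n(1)$, where $\gamma_n=\nu Q_{0,n}$.

The particle system starts from $N$ independent points with law $\nu$. At step $n$, each of $N$ new particles independently selects a parent with probability proportional to $g_n$, and then moves according to $K$. Let $\eta^N_n$ be the resulting empirical measure. For $t\in[t_n,t_{n+1})$ put $\pi^M_t=\eta_n$ and $\pi^{M,N}_t=\eta^N_n$.

Our object of study is

$$\mathrm{Err}(H,M,N)=\sup E\big|\pi^M_tf-\pi^{M,N}_tf\big|.$$

The supremum is over all models with $\|h\|\le H$, all $t\in[0,1)$ and all Lipschitz $f$ with $\|f\|\le1$. Inequalities (26) and (24) of [6] read

$$\mathrm{Err}(H,M,N)\le2\sqrt2\,\sqrt{M/N}\;e^{12H^2},\tag{1}$$

$$\sup_{t<1}E\big|\pi_tf-\pi^{M,N}_tf\big|\le\frac{C_1}{\sqrt M}\big(\|f\|+k(f)\big)+C_2\sqrt{\frac MN}\,\|f\|,\tag{2}$$

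where $C_1$ depends on the model and $C_2=2\sqrt2\,e^{12H^2}$.

Throughout, $C$ denotes an absolute constant. For $1\le\alpha\le2$ we put

$$\theta=1-\frac1\alpha,\qquad\Lambda(\alpha)=\frac{(\alpha-1)(\alpha+2)^2}{2(\alpha^2+1)},\qquad\mathcal E(R)=\max_{1\le\alpha\le2}\Big\{\Big(1-\frac1\alpha\Big)R-\Lambda(\alpha)\Big\}.$$

**Theorem 1.1** *Let $H\ge1$, $M,N\ge1$, $1<\alpha\le2$ and $m=\max(1,\lfloor M/H^2\rfloor)$. Then*

$$\mathrm{Err}(H,M,N)\le\frac C{\alpha-1}\Big(\frac mN\Big)^{\theta}e^{\Lambda(\alpha)H^2}.\tag{3}$$

*In particular, $\mathrm{Err}(H,M,N)\le C\sqrt{M/N}\;e^{8H^2/5}$.*

*The bound (3) on $E|\eta_nf-\eta_n^Nf|$ remains true for any $\nu$ and $K$, and any measurable $h,f$ with $\|h\|\le H$ and $\|f\|\le1$. It also remains true for any data $dY_t=u_t\,dt+dV_t$ with $u$ independent of $V$ and $|u_t|\le H$.*

Our main result is that (3) has the exact exponential order.

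**Theorem 1.2** *Let $H\to\infty$, with $M$ and $N$ depending on $H$ so that*

$$M/H^2\to\infty,\qquad H^{-2}\log(N/M)\to R\in[0,\infty).$$

1. *If $R<9/4$, then $\liminf\mathrm{Err}(H,M,N)>0$.*
2. *If $R\ge9/4$, then $H^{-2}\log\mathrm{Err}(H,M,N)\to-\mathcal E(R)$.*

*We have $\mathcal E(R)>0$ for $R>9/4$, and $\mathcal E(R)=R/2-8/5$ for $R\ge112/25$. Hence no number below $8/5$ can replace $12$ in (1), whatever the constant prefactor.*

*The lower bounds hold already for smooth models with $p=q=1$ and the Euler kernel. These models depend on $H,M,N$.*

In (2) the mismatch between model and data can be charged to $C_1$, and the answer is different.

**Theorem 1.3** *Let $H\ge2$. For each model with $\|h\|\le H$ there is $C_1<\infty$ such that, for all $M,N\ge1$, $1<\alpha\le2$ and bounded Lipschitz $f$,*

$$\sup_{t<1}E\big|\pi_tf-\pi^{M,N}_tf\big|\le\frac{C_1}{\sqrt M}\big(\|f\|+k(f)\big)+\frac C{\alpha-1}\Big(\frac M{H^2N}\Big)^\theta e^{(\alpha-1)H^2/2}\,\|f\|.\tag{4}$$

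*Thus (2) holds with $C_2=Ce^{H^2/2}/H$. Conversely, suppose that (2) holds for every model with $\|h\|\le H$, with one constant $C_2$ and a model dependent $C_1$. Then $C_2\ge e^{H^2/2}/(4e\sqrt6\,H)$.*

By Brownian scaling, the same results apply to $M$ steps on $[0,T]$, with $H$ a bound for $\|h\|\sqrt T$.

## 2 The Discrete Time Model under Misspecified Data

### 2.1 Unnormalized measures

The material of this subsection is standard [6, 7]. Let $E_Y$ denote expectation over the particles with the data fixed. Given the past, the particles at step $n$ are independent with law

$$\widehat\eta_n=\eta^N_{n-1}Q_n\big/\eta^N_{n-1}(g_n),\qquad\widehat\eta_0=\nu.$$

Put $\gamma^N_n=\eta^N_n\prod_{k=1}^n\eta^N_{k-1}(g_k)$. Then $\gamma^N_{n-1}Q_n=\gamma^N_n(1)\widehat\eta_n$, and by induction

$$E_Y\gamma^N_n(\psi)=E_Y\big[\gamma^N_n(1)\widehat\eta_n(\psi)\big]=\gamma_n(\psi).$$

For $\phi\ge0$, Hölder's inequality therefore gives

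$$E_Y\big[\gamma^N_n(1)(\eta^N_n\phi)^{1/\alpha}\big]\le\gamma_n(1)(\eta_n\phi)^{1/\alpha},\tag{5}$$

and the same holds with $\widehat\eta_n$ in place of $\eta^N_n$.

For any nonzero finite positive measure $\rho$,

$$\rho(1)\,\eta^N_n(f)-\rho(f)=(\gamma^N_n-\rho)(f)-\eta^N_n(f)\,(\gamma^N_n-\rho)(1).\tag{6}$$

Finally, let $D_{k,l}=\gamma^N_l-\gamma^N_kQ_{k,l}$ for $0\le k<l$, and $D_{-1,0}=\eta^N_0-\nu$. If $-1=l_{-1}<0=l_0<\dots<l_I=n$, then

$$(\gamma^N_n-\gamma_n)(f)=\sum_{i=0}^ID_{l_{i-1},l_i}(Q_{l_i,n}f).\tag{7}$$

### 2.2 A Gaussian inequality

For $x,y\in\mathbb R^d$ let $Z(x,y)=\exp(x\cdot y-|x|^2/2)$.

**Proposition 2.1** *Let $\mu$ be a probability measure on the ball $\{|x|\le H\}$ of $\mathbb R^d$. Let $y$ have law $\mathcal N(u,I)$, and let $1<\alpha\le2$. Then*

$$E\,\frac{\|Z(\cdot,y)\|_{L^\alpha(\mu)}}{\|Z(\cdot,y)\|_{L^1(\mu)}}\le\exp\left(\frac{(\alpha-1)\big((\alpha+1)H+|u|\big)^2}{2(\alpha^2+1)}\right).\tag{8}$$

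The ratio on the left equals $\exp(\theta\mathcal D)$, where $\mathcal D$ is the Rényi divergence of order $\alpha$ of the posterior from the prior $\mu$.

**Proof:**
Write $\langle\cdot\rangle$ for integration in $y$ against $\mathcal N(0,I)$. Put

$$\Phi_s(y)=\int Z(sx,y)\,\mu(dx),\qquad F=\Phi_\alpha/\Phi_1.$$

*Step 1.* We claim that for every $v\in\mathbb R^d$,

$$\langle e^{v\cdot y}F\rangle\le e^{(\alpha+1)|v|^2/4}.\tag{9}$$

Let $T\psi(y)=E\psi(\alpha^{-1/2}y+\theta^{1/2}G)$, with $G$ standard Gaussian. This Mehler operator is symmetric for $\langle\cdot\rangle$, and it maps $Z(x,\cdot)$ to $Z(\alpha^{-1/2}x,\cdot)$. Hence, with $\Psi=T\Phi_\alpha$, we have $T\Psi=\Phi_1$.

For $w>0$, the Cauchy-Schwarz inequality gives $(Tw)^2\le T\Psi\cdot T(w^2/\Psi)$. Consequently

$$\big\langle(Tw)^2F\big\rangle\le\big\langle\Phi_\alpha\,T(w^2/\Psi)\big\rangle=\big\langle(T\Phi_\alpha)\,w^2/\Psi\big\rangle=\langle w^2\rangle.$$

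Take $w=Z(\sqrt\alpha\,v/2,\cdot)$. Then $(Tw)^2=e^{v\cdot y-|v|^2/4}$ and $\langle w^2\rangle=e^{\alpha|v|^2/4}$, which proves (9).

*Step 2.* Write $v=v_1/\alpha+\theta v_2$, where

$$v_1=\frac{2\alpha}{\alpha^2+1}\,v,\qquad v_2=\frac{\alpha(\alpha+1)}{\alpha^2+1}\,v.$$

By Hölder's inequality and (9),

$$\langle e^{v\cdot y}F^{1/\alpha}\rangle\le\langle e^{v_1\cdot y}F\rangle^{1/\alpha}\langle e^{v_2\cdot y}\rangle^\theta\le\exp\Big(\frac{\alpha(\alpha+1)}{2(\alpha^2+1)}|v|^2\Big).\tag{10}$$

*Step 3.* Since $Z(x,y)^\alpha=Z(\alpha x,y)e^{\alpha(\alpha-1)|x|^2/2}$, the ratio in (8) is at most $e^{(\alpha-1)H^2/2}F^{1/\alpha}\Phi_1^{-\theta}$. If $\bar x$ is the mean of $\mu$, Jensen's inequality gives $\Phi_1(y)\ge e^{\bar x\cdot y-H^2/2}$. The left side of (8) is therefore at most

$$e^{(\alpha-1+\theta)H^2/2-|u|^2/2}\,\big\langle e^{(u-\theta\bar x)\cdot y}F^{1/\alpha}\big\rangle.$$

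By (10), the logarithm of this quantity is at most

$$\frac{(\alpha-1+\theta)H^2}2-\frac{|u|^2}2+\frac{\alpha(\alpha+1)}{2(\alpha^2+1)}\big(|u|+\theta H\big)^2.$$

Comparing the coefficients of $H^2$, $H|u|$ and $|u|^2$ shows that this is the exponent in (8). ■

**Remark 2.2:**
For $v=0$, (9) is an elementary inequality for positive definite Markov operators; compare the matrix inequalities of [10]. The weight $w$ and the splitting in Step 2 are what make the result sharp in the presence of a drift.

**Corollary 2.3** *Suppose that the $\Delta Y_j$ are independent with laws $\mathcal N(\delta u_j,\delta I)$, where $|u_j|\le H$, and that $\|h\|\le H$. Let $l\le n$ and $\chi=Q_{l,n}1$. If $\lambda$ is a probability measure depending only on $\Delta Y_1,\dots,\Delta Y_l$, then*

$$E\big[\|\chi\|_{L^\alpha(\lambda)}/\lambda(\chi)\big]\le e^{\Lambda(\alpha)H^2(t_n-t_l)}.$$

**Proof:**
Condition on the first $l$ increments. Let $(x_j)_{j\ge l}$ be a chain with kernel $K$ and $x_l\sim\lambda$. Let $\mu$ be the law of $\mathbf x=\sqrt\delta\,(h(x_l),\dots,h(x_{n-1}))$, and put $y=(\Delta Y_{l+1},\dots,\Delta Y_n)/\sqrt\delta$.

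Both $\mathbf x$ and the mean of $y$ have norm at most $H\sqrt{t_n-t_l}$. For fixed $y$, $\chi(x_l)$ is the conditional expectation of $Z(\mathbf x,y)$ given $x_l$. Thus $\|\chi\|_{L^\alpha(\lambda)}\le\|Z(\cdot,y)\|_{L^\alpha(\mu)}$, while the $L^1$ norms are equal. Now apply (8). ■

## 3 Upper Bounds for the Interacting Particle System

### 3.1 Local errors

We use the Riesz-Thorin theorem in the following form. A linear map with norms at most $A_1$ between complex $L^1$ spaces and $A_2$ between the corresponding $L^2$ spaces has norm at most $A_1^{1-2\theta}A_2^{2\theta}$ between the $L^\alpha$ spaces. Interpolation is used for a similar purpose, with independent samples, in [4].

For independent $\xi^1,\dots,\xi^N$ with law $\lambda$, the values $A_1=2$ and $A_2=N^{-1/2}$ give

$$E\Big|\frac1N\sum_i\psi(\xi^i)-\lambda(\psi)\Big|\le2N^{-\theta}\|\psi\|_{L^\alpha(\lambda)}.\tag{11}$$

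Since $D_{l-1,l}=\gamma^N_l(1)(\eta^N_l-\widehat\eta_l)$, it follows from (11) and (5) that

$$E_Y|D_{l-1,l}(\psi)|\le2N^{-\theta}\gamma_l(1)\|\psi\|_{L^\alpha(\eta_l)},\qquad l\ge0.\tag{12}$$

Summing (12) over all steps would give the wrong power of $M$. We therefore group the steps into blocks of duration about $H^{-2}$.

**Lemma 3.1** *Let $\|h\|\le H$, $0\le k<l$ and $H^2(t_l-t_k)\le1$. Start the particle system at step $k$ from a deterministic $\gamma^N_k$. Drive it by independent increments $\Delta Y_j\sim\mathcal N(\delta v_j,\delta I)$ with $|v_j|\le2H$. For every deterministic bounded measurable $\psi$,*

$$E|D_{k,l}(\psi)|\le2e^{5/2}\Big(\frac{l-k}N\Big)^\theta\gamma^N_k(1)\,\|\psi\|_{L^\alpha(\eta^N_kK^{l-k})}.$$

**Proof:**
We may assume $\gamma^N_k(1)=1$. Put $\lambda=\eta^N_kK^{l-k}$ and $\varkappa=e^{5\delta H^2}$, and allow $\psi$ to be complex. For all $x,x'$,

$$Eg_j(x)\le e^{2\delta H^2},\qquad E[g_j(x)g_j(x')]=e^{\delta(h(x)+h(x'))\cdot v_j+\delta h(x)\cdot h(x')}\le\varkappa.$$

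Unbiasedness and the first inequality give

$$E|D_{k,l}(\psi)|\le2E\,\eta^N_kQ_{k,l}|\psi|\le2e^2\lambda(|\psi|).$$

Given the data, the terms $D_{j-1,j}(Q_{j,l}\psi)$, $k<j\le l$, are martingale differences with sum $D_{k,l}(\psi)$. Hence

$$E|D_{k,l}(\psi)|^2\le\frac1N\sum_{j=k+1}^lE\big[\gamma^N_j(1)^2\,\widehat\eta_j(|Q_{j,l}\psi|^2)\big].\tag{13}$$

The function $Q_{j,l}\psi$ is independent of $(\gamma^N_j(1),\widehat\eta_j)$. By Jensen's inequality,

$$E|Q_{j,l}\psi(x)|^2\le\varkappa^{l-j}K^{l-j}(|\psi|^2)(x).$$

Moreover, for deterministic $\phi\ge0$,

$$\begin{aligned}E\big[\gamma^N_j(1)^2\eta^N_j(\phi)\big]=E\big[\gamma^N_j(1)^2\widehat\eta_j(\phi)\big]&=E\big[\gamma^N_{j-1}(1)^2\,\eta^N_{j-1}(g_j)\,\eta^N_{j-1}(g_jK\phi)\big]\\&\le\varkappa\,E\big[\gamma^N_{j-1}(1)^2\eta^N_{j-1}(K\phi)\big].\end{aligned}$$

Iterating, each expectation in (13) is at most $\varkappa^{l-k}\lambda(|\psi|^2)\le e^5\lambda(|\psi|^2)$. We conclude by interpolation with $A_1=2e^2$ and $A_2=e^{5/2}\sqrt{(l-k)/N}$. ■

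### 3.2 Mean error bounds

In both proofs below we use (7) with $l_i=\min(im,n)$. Since $m\delta H^2\ge1/2$, every $A\ge(\alpha-1)/2$ satisfies

$$\sum_{i=0}^Ie^{AH^2(t_n-t_{l_i})}\le1+e^{AH^2}\sum_{i\ge0}e^{-Ai/2}\le\frac6{\alpha-1}\,e^{AH^2}.\tag{14}$$

**Proof of Theorem 1.1:**
We prove the general version; the case of a model is $u_t=h(X_t)$. Condition on the process $u$, so that the increments are as in Corollary 2.3.

By (6) with $\rho=\gamma_n$, (7) and (14), it suffices to show that for each pair $(k,l)=(l_{i-1},l_i)$ and each $f$ with $\|f\|\le1$,

$$E\,\frac{|D_{k,l}(Q_{l,n}f)|}{\gamma_n(1)}\le2e^{9/2}\Big(\frac mN\Big)^\theta e^{\Lambda(\alpha)H^2(t_n-t_l)}.\tag{15}$$

Let $\chi=Q_{l,n}1$, so that $|Q_{l,n}f|\le\chi$ and $\gamma_n(1)=\gamma_l(1)\eta_l(\chi)$. If $l=k+1$, then (15) follows from (12) and Corollary 2.3.

Otherwise $k\ge0$ and $m\ge2$, so $H^2(t_l-t_k)\le1$. Let $\mathcal G$ be generated by the particles up to step $k$ and by the increments $\Delta Y_j$ with $j\notin(k,l]$. Put $\lambda=\eta_kK^{l-k}$.

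Take the law of a chain $(x_k,\dots,x_l)$ with kernel $K$ started from $\eta_k$, and reweight it by $\chi(x_l)/\lambda(\chi)$. Let $\bar h_j$ be the mean of $h(x_{j-1})$ under this probability measure. These vectors are $\mathcal G$-measurable and $|\bar h_j|\le H$. Jensen's inequality gives

$$\gamma_n(1)=\gamma_k(1)\,\eta_kQ_{k,l}\chi\ge\gamma_k(1)\,\lambda(\chi)\exp\Big(\sum_{j=k+1}^l\bar h_j\cdot\Delta Y_j-\frac12\Big).$$

Given $\mathcal G$, the factor $\exp(-\sum\bar h_j\cdot\Delta Y_j)$ has mean at most $e^{3/2}$. Once normalized, it is the density that changes the drifts $u_j$ into $v_j=u_j-\bar h_j$. We apply Lemma 3.1 under these new drifts and obtain

$$E\left[\frac{|D_{k,l}(Q_{l,n}f)|}{\gamma_n(1)}\,\Big|\,\mathcal G\right]\le2e^{9/2}\Big(\frac mN\Big)^\theta\;\frac{\gamma^N_k(1)\big(\eta^N_kK^{l-k}(\chi^\alpha)\big)^{1/\alpha}}{\gamma_k(1)\,\lambda(\chi)}.$$

By (5), the $E_Y$-mean of the last fraction is at most $\|\chi\|_{L^\alpha(\lambda)}/\lambda(\chi)$. Corollary 2.3 now yields (15). The particular case follows from $m\le M$ and $\Lambda(2)=8/5$. ■

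**Proof of (4):**
If $M<H^2$, the bound is trivial once $C_1\ge2H$. So let $M\ge H^2$, in which case $m\le M/H^2$, and let $t\in[t_n,t_{n+1})$.

Let $P_0$ be the reference probability, under which $Y$ is a Brownian motion independent of $X$. The Kallianpur-Striebel formula reads $\pi_t=\rho_t/\rho_t(1)$, where

$$\rho_t(f)=E_0[f(X_t)Z_t\mid Y],\qquad\log Z_t=\int_0^th(X_s)\cdot dY_s-\frac12\int_0^t|h(X_s)|^2ds.$$

The variable $\rho_t(1)$ is the density of $P$ with respect to $P_0$ on the observations up to time $t$. By (6),

$$E|\pi_tf-\eta^N_nf|\le E_0|(\gamma^N_n-\rho_t)(f)|+\|f\|\,E_0|(\gamma^N_n-\rho_t)(1)|.$$

We first compare $\gamma_n$ with $\rho_t$. Take the pair $(X,X^{(M)})$ of (H1) independent of $Y$ under $P_0$. Given this pair, $Z_t$ and $\prod_{j\le n}g_j(X^{(M)}_{t_{j-1}})$ are the Cameron-Martin densities of the drifts

$$h(X_s)1_{s<t}\qquad\text{and}\qquad h\big(X^{(M)}_{\lfloor Ms\rfloor/M}\big)1_{s<t_n}.$$

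The $L^1$ distance between two such densities is at most the $L^2[0,1]$ distance between the drifts. By (H1), the boundedness of $a,b,h$ and the Lipschitz property of $h$,

$$E_0|(\gamma_n-\rho_t)(f)|\le C_1'\big(\|f\|+k(f)\big)/\sqrt M,$$

where $C_1'$ depends only on the model.

Next we compare $\gamma^N_n$ with $\gamma_n$. Under $P_0$ the function $\chi=Q_{l,n}1$ is independent of the system up to step $l$, and

$$E_0\,\chi(x)^\alpha\le e^{\alpha(\alpha-1)H^2(t_n-t_l)/2},\qquad E_0\gamma^N_k(1)=1.$$

Apply Lemma 3.1 conditionally on $\mathcal G$ with $v_j=0$, and use (12) for the initial term. With Jensen's inequality this gives

$$E_0|D_{k,l}(Q_{l,n}f)|\le2e^{5/2}(m/N)^\theta e^{(\alpha-1)H^2(t_n-t_l)/2}\|f\|.$$

Summing by (7) and (14) proves (4). ■

## 4 Lower Bounds

### 4.1 Description of the test models

We take $p=q=1$, $a\equiv1$, $b\equiv0$ and

$$\nu=(1-J\kappa)\,\delta_0+\kappa\sum_{j=1}^J\delta_{2j},\qquad0<\kappa\le1/J.$$

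Then $X_t=X_0+t$ and the Euler scheme is exact. A particle issued from $2j$ remains in the cell $I_j=[2j,2j+1]$, and so do its descendants. For a probability measure $\mu$ on the union of the cells $I_0,\dots,I_J$, put

$$S(\mu)=\Big(\sum_{j=1}^J\mu(I_j)^2\Big)^{1/2}.$$

**Lemma 4.1** *Let $\mu$ be such a probability measure, depending only on $Y$. Let $\widehat\mu$ be a random finite signed measure on the union of the cells, with*

$$P\big(\widehat\mu(I_j)=0\mid Y\big)\ge1/2,\qquad1\le j\le J.\tag{16}$$

*Then $E|\mu f-\widehat\mu f|\ge\frac14ES(\mu)$ for some deterministic smooth $f$ with $\|f\|\le1$ and $k(f)\le3$.*

**Proof:**
Give $f$ independent random signs on the cells, and interpolate smoothly between them. By Khintchine's inequality, the average of $|\mu f-\widehat\mu f|$ over the signs is at least

$$\frac1{\sqrt3}\Big(\sum_{j=1}^J\mu(I_j)^2\,1_{\widehat\mu(I_j)=0}\Big)^{1/2}.$$

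By convexity of the Euclidean norm and (16), the mean of this quantity given $Y$ is at least $S(\mu)/(2\sqrt3)$. After taking expectations, some choice of signs does at least as well as the average. ■

The next lemma is the classical loss of ancestors in a neutral population (see [13]). Put $m_0=\lceil M/H^2\rceil$.

**Lemma 4.2** *Suppose that $h(2j+t_k)=0$ for $0\le j\le J$ and $0\le k<m_0$, and that $\kappa\le(2+6H^2N/M)^{-1}$. Then $\widehat\mu=\eta^N_n$ satisfies (16) for every $n\ge m_0$.*

**Proof:**
During the first $m_0$ steps, parents are chosen uniformly, independently of $Y$ and of the initial points. Let $A_i$ be the number of distinct ancestors, $i$ generations back, of the population at step $m_0$. By the Bonferroni inequality,

$$E[A_{i+1}\mid A_i=A]=N\big(1-(1-1/N)^A\big)\le A-\frac1N\binom A2+\frac1{N^2}\binom A3\le A-\frac{A(A-1)}{3N}.$$

So $s_i=EA_i-1$ satisfies $s_{i+1}\le s_i-s_i^2/(3N)$. Hence $1/s_{i+1}\ge1/s_i+1/(3N)$, with the convention $1/0=\infty$, and $EA_{m_0}\le1+3N/m_0$. The probability that some ancestor lies in $I_j$ is at most $\kappa(1+3H^2N/M)\le1/2$. ■

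### 4.2 The extremal example

The data will have drift $+H$, while almost all the prior mass predicts $-H$. The remaining mass is spread over exponentially many sequences of signs, each partly aligned with the data. Their likelihoods form an approximate random energy model [9]. The Gaussian comparison and integration by parts used below are standard tools for such models [15].

For $1\le\alpha\le2$ define

$$c=\frac{2\alpha-1}{\alpha^2+1},\qquad\sigma^2=1-c^2,\qquad z=1+\theta(1+c),\qquad R_\alpha=(1+c)z+\frac{(1+\alpha^2)\sigma^2}2.\tag{17}$$

Then $0<c<1$, and $R_\alpha$ is continuous in $\alpha$, with $R_1=9/4$ and $R_2=112/25$.

**Proposition 4.3** *Let $H\to\infty$ and $M/H^2\to\infty$. Let $\bar\kappa=\bar\kappa(H)$ satisfy $H^{-2}\log\bar\kappa\to-R$. For large $H$ one can choose $J$, $\kappa\le\bar\kappa$ and values $h(2j+t_k)\in\{0,\pm H\}$, equal to zero for $k<m_0$, with the following properties. When the data are $dY_t=H\,dt+dV_t$, the variable $S=S(\eta_{M-1})$ satisfies:*

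1. *$\liminf ES>0$, if $R<9/4$;*
2. *$\liminf H^{-2}\log ES\ge\Lambda(\alpha)-\theta R$, if $R=R_\alpha$, or if $\alpha=2$ and $R\ge R_2$.*

**Proof:**
We use the parameters (17), with $\alpha=1$ in the first case. Let $J=\lceil e^{rH^2}\rceil$, where $r>0$ is fixed below. Put $d=M-1-m_0$ and $H_*=H\sqrt{d/M}$. Then $H_*/H\to1$ and $(\log J)/d\to0$.

*Step 1: the sensor.* Choose $w^1,\dots,w^J$ independently and uniformly among the vectors of $\{\pm1\}^d$ with $\lfloor(1+c)d/2\rfloor$ positive entries. The entries of each have the same average $c_*$, and $c_*\to c$. Hoeffding's inequality for sampling without replacement [12] gives, for $i\ne j$ and $x>0$,

$$P\big(d^{-1}w^i\cdot w^j>c_*^2+x\big)\le e^{-x^2d/8}.$$

Taking $x^2=24(\log J)/d$ and using a union bound, we can fix vectors with $d^{-1}w^i\cdot w^j\le c_*^2+o(1)$ uniformly over $i\ne j$.

Let $w^0=(-1,\dots,-1)$, and set

$$h(2j+t_{m_0+i-1})=Hw^j_i,\qquad0\le j\le J,\quad1\le i\le d.$$

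At the other grid points set $h=0$.

*Step 2: the filter.* Let $v_0=d^{-1/2}(1,\dots,1)$. For $j\ge1$ write

$$d^{-1/2}w^j=c_*v_0+\sqrt{1-c_*^2}\;v_j,$$

where $v_j$ is a unit vector orthogonal to $v_0$. The vector $y=(\Delta Y_{m_0+1},\dots,\Delta Y_{M-1})/\sqrt\delta$ has law $\mathcal N(H_*v_0,I)$.

Thus $W=v_0\cdot y$ has law $\mathcal N(H_*,1)$. It is independent of the variables $G_j=v_j\cdot y$, $j\ge1$. These are standard Gaussian, and $EG_iG_j\le\epsilon$ for $i\ne j$, where $0\le\epsilon\to0$.

The likelihood of the cell $I_j$ is $Z(H_*d^{-1/2}w^j,y)$. With $\beta=H_*\sqrt{1-c_*^2}=(\sigma+o(1))H$, Bayes' formula gives

$$S=\frac{\big(\sum_je^{2\beta G_j}\big)^{1/2}}{\Gamma+\sum_je^{\beta G_j}},\qquad\Gamma=\frac{1-J\kappa}\kappa\,e^{-(1+c_*)H_*W}.\tag{18}$$

By Slepian's lemma, the maximum of the $G_j$ over any index set stochastically dominates that of the variables $\sqrt\epsilon\,G'_0+\sqrt{1-\epsilon}\,G'_j$, where the $G'_j$ are independent standard Gaussians. So for fixed $s\in(0,r]$ and any set $\mathcal J$ of $\lceil e^{sH^2}\rceil$ indices,

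$$\max_{j\in\mathcal J}\beta G_j\ge\big(\sigma\sqrt{2s}-o(1)\big)H^2\quad\text{with probability }1-o(1),\tag{19}$$

uniformly in $\mathcal J$.

*Step 3: the first case.* Here $c=1/2$ and $\sigma^2=3/4$. Choose $R'$ with $\max(R,2)<R'<9/4$. Then choose $r<\sigma^2/2$ close enough to $\sigma^2/2$ that $3/2+\sigma\sqrt{2r}>R'$. Put $\kappa=e^{-R'H^2}$. For large $H$ we have $\kappa\le\bar\kappa$ and $J\kappa\le1$.

Since $W/H\to1$ in probability, (19) shows that $\Gamma\le\sum_je^{\beta G_j}$ with probability tending to one. On this event $S\ge\frac12\sum_j\omega_j^2$, where $\omega_j=e^{\beta G_j}/\sum_ie^{\beta G_i}$.

Gaussian integration by parts gives

$$\sqrt{2\log J}\ge E\sum_j\omega_jG_j=\beta\Big(1-\sum_{i,j}E[G_iG_j]\,E[\omega_i\omega_j]\Big)\ge\beta\Big(1-\epsilon-E\sum_j\omega_j^2\Big).$$

Therefore $\liminf ES\ge\frac12(1-\sqrt{2r}/\sigma)>0$.

*Step 4: the second case.* Put

$$\kappa=\bar\kappa,\qquad r=R-(1+c)z-\sigma^2/2,\qquad s=\alpha^2\sigma^2/2.$$

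By assumption $s\le r<R$, and either $r=s$ or $\alpha=2$. In particular $J\kappa\to0$.

Form $e^{(r-s+o(1))H^2}\ge1$ disjoint groups of $\lceil e^{sH^2}\rceil$ indices. By Markov's inequality, with probability $1-o(1)$ at least half of the groups satisfy the bound in (19). On this event,

$$H^{-2}\log\Big(\sum_je^{2\beta G_j}\Big)^{1/2}\ge\alpha\sigma^2+\frac{r-s}2-o(1)=\frac r\alpha+\frac{\alpha\sigma^2}2-o(1).$$

Again by Markov's inequality, with probability at least $1-1/H$,

$$\sum_je^{\beta G_j}\le HJe^{\beta^2/2}=e^{(r+\sigma^2/2+o(1))H^2}.$$

The event $\{W\ge zH_*\}$ is independent of these two events, and has probability $\exp(-((z-1)^2/2+o(1))H^2)$. On it, the choice of $r$ gives $\Gamma\le e^{(r+\sigma^2/2+o(1))H^2}$.

Inserting the three estimates in (18),

$$\liminf H^{-2}\log ES\ge-\frac{(z-1)^2}2-\theta r+\frac{(\alpha-1)\sigma^2}2.$$

After substituting the values of $r$, $z$ and $\sigma^2$, the right side becomes

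$$-\theta R+\theta\Big[(\alpha+2)(1+c)-\frac{\alpha^2+1}{2\alpha}(1+c)^2\Big].$$

Since $1+c=\alpha(\alpha+2)/(\alpha^2+1)$, this equals $\Lambda(\alpha)-\theta R$. ■

### 4.3 Order of the worst error

**Proof of Theorem 1.2:**
Apply Proposition 4.3 with $\bar\kappa=(2+6H^2N/M)^{-1}$. By the intermediate value theorem, every $R\ge9/4$ falls under its second case for some $\alpha$.

We must realize the data $H\,dt+dV_t$ within a model. Fix $H$. For small $\varepsilon>0$, extend the finitely many prescribed values of $h$ to a smooth function with $|h|\le H$, equal to $H$ outside the $\varepsilon$-neighbourhoods of the grid points.

As a function of the increments, $S(\eta_{M-1})$ does not depend on $\varepsilon$. Given $X_0$, the increments are independent Gaussians with variance $\delta$, and their means tend to $H\delta$ as $\varepsilon\to0$. Their joint law therefore converges in total variation to the one in Proposition 4.3. Lemmas 4.1 and 4.2 apply for every $\varepsilon$, and $S\le1$. Hence

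$$\mathrm{Err}(H,M,N)\ge\tfrac14ES.$$

This proves the first assertion. For $R\ge9/4$ it gives

$$\liminf H^{-2}\log\mathrm{Err}\ge\Lambda(\alpha)-\theta R\ge-\mathcal E(R).$$

On the other hand, (3) and the trivial bound $\mathrm{Err}\le2$ give $\limsup H^{-2}\log\mathrm{Err}\le-\mathcal E(R)$. So equality holds throughout.

For $R\ge112/25$ we may take $\alpha=2$, whence $\mathcal E(R)=R/2-8/5$. Finally, $\Lambda(\alpha)/\theta\to9/4$ as $\alpha\downarrow1$, so $\mathcal E(R)>0$ for $R>9/4$. ■

Only Lemma 4.2 used the selection rule. A different rule can therefore remove the factor $M$, but it cannot improve the exponent.

**Corollary 4.4** *Consider any method that draws $N$ independent points from $\nu$, independently of $Y$, and returns at time $t_n$ a finite signed measure carried by points obtained from them through $n$ transitions of $K$. Its branching, selection and weights may depend on the model and on the whole path of $Y$, but not on $f$.*

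*Let $H\to\infty$, $M/H^2\to\infty$ and $H^{-2}\log N\to R<\infty$. Then the worst error of the method, defined like $\mathrm{Err}$, stays away from zero if $R<9/4$. It is at least $e^{-(\mathcal E(R)+o(1))H^2}$ if $R\ge9/4$. Independent particles with normalized likelihood weights attain this order.*

**Proof:**
In the test models, (16) holds whenever $\kappa\le1/(2N)$. Repeat the preceding proof with $\bar\kappa=1/(2N)$.

For independent weighted particles, use the analogue of (6), then (11) on path space, then Proposition 2.1. This bounds the error by $4N^{-\theta}e^{\Lambda(\alpha)H^2}$ for every $\alpha\in(1,2]$. ■

**Remark 4.5:**
The signal need not be degenerate in Theorem 1.2. Fix the other data, and let $b$ be a constant. The mean error is the expectation of a finite sum, over the possible genealogies, of bounded terms that are continuous in $b$. By dominated convergence, the lower bounds persist for sufficiently small $b>0$.

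The oscillation of $h$ between grid points serves only to fit the example into the framework of [6]. If the initial law may be misspecified, it is enough to start the true signal in a further cell on which $h\equiv H$.

**End of the proof of Theorem 1.3:**
Let $\tau=H^{-2}$, let $L\ge1$ be an integer, and put $J=\lceil2+6H^2L\rceil$ and $\kappa=1/J$. Choose smooth functions $w_1,\dots,w_J$ supported in $(\tau,1-\tau)$, with $|w_j|\le1$. Set $h(2j+s)=Hw_j(s)$ for $s\in[0,1]$, and $h=0$ elsewhere. This model does not depend on $M$.

Take $t=1-\tau$ and $N=LM$. For large $M$, Lemmas 4.1 and 4.2 apply with $\mu=\pi_t$. Letting $M\to\infty$ in (2), we get

$$\frac{C_2}{\sqrt L}\ge\frac14ES(\pi_t)=\frac14E_0\big[\rho_t(1)S(\pi_t)\big]=\frac1{4J}\,E_0\Big(\sum_{j=1}^J\zeta_j^2\Big)^{1/2},$$

where $\zeta_j=\exp\big(H\int w_j\,dY-\frac{H^2}2\int w_j^2\,ds\big)$.

The right side is continuous in the $w_j$ for the $L^2$ norm. So the inequality persists when the $w_j$ are the first $J$ Rademacher functions of the interval $(\tau,1-\tau)$. The $\zeta_j$ are then independent and identically distributed under $P_0$, with $E_0\zeta_j^2=e^{H^2-2}$.

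Let $L\to\infty$. Since $L/J\to1/(6H^2)$, the law of large numbers and Fatou's lemma give $C_2\ge e^{H^2/2-1}/(4\sqrt6\,H)$. ■

## Concluding Remarks

The factor $\exp(12\|h\|^2)$ appears in two inequalities of [6], and its best replacement is not the same in both. In (2) it is $e^{H^2/2}/H$, up to an absolute constant. In (1) the best exponent is $8H^2/5$.

The gap measures the cost of misspecification. By (4), a ratio $N/M=e^{RH^2}$ with any $R>1/2$ gives a small error for large $H$, once the mesh is fine enough for the given model. If the simulated model may be wrong, no $R<9/4$ suffices in the worst case.

Theorem 1.2 is exact only up to factors $e^{o(H^2)}$, and its lower bounds assume $M/H^2\to\infty$. The examples do not forget their initial condition, so they are compatible with the time uniform estimates of [8, 16]. Corollary 4.4 does not cover methods that use the observations to place particles outside the trajectories simulated from the prior.
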